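# Rank Estimation For Noisy Matrix Completion By Unpenalized Training Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the training error of the spectral estimator that initializes most matrix completion algorithms, in a model with auxiliary covariates. Ma, Niu, Zhang and Zhu (2024) noticed that this error can increase with the rank, and concluded that it cannot be used for rank selection. We show that its minimizer, with no penalty and no held-out data, consistently estimates the rank once the missing fraction times the signal-to-noise ratio exceeds one. This holds for every aspect ratio, for observation rates tending to zero, and for all bounded factor distributions with a regular spectral edge. The constant one cannot be lowered. For Gaussian factors and a fixed observation rate, consistency holds at every noise level. In balanced designs we find the exact strength at which a weak factor is selected. It moves from the Baik–Ben Arous–Péché threshold to the Gavish–Donoho threshold as the noise decreases. We also give a data-driven correction that attains the loss of the best truncation level.

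## 1 Introduction

Matrix completion algorithms usually begin by setting the missing entries to zero, dividing by the observation rate, and truncating the singular value decomposition (SVD). The truncation level has to be chosen from the data. The training error is not normally considered for this purpose, because with complete data it falls with every added component.

Ma, Niu, Zhang and Zhu (2024) use this initial estimator for a target $\Theta=X\beta'+\Gamma$, where $X$ holds observed covariates and $\Gamma$ has low rank. They report that its training error can *rise* with the rank, and give a heuristic calculation that points to observation rates $\pi<1/2$. They therefore discard it, and select the rank from iterated least squares fits with a tuned penalty. We ask where the rise begins. If it begins at the true rank, the apparent defect is itself a rank estimator.

The rescaled matrix contains measurement noise and also masking noise, which is created by filling in zeros. A superfluous component fits both. Fitting measurement noise lowers the training error. Fitting masking noise raises it, since the observed responses do not contain that noise. We prove that the second effect dominates when
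$$(1-\pi)\,\mathbb E\Gamma_{ij}^2>\sigma^2, \tag{1}$$
where $\sigma^2$ is the noise variance. The masking noise has a variance profile determined by the signal, so it is not evident that one average can decide the matter. The reason is that a flat profile is least favorable in two ways at once (Proposition 1).

Existing rank estimators use held-out entries (Owen and Perry, 2009; Jin, Miao and Su, 2021), penalties of larger order than the parameter count (Chen and Li, 2022; Ma et al., 2024), or an estimate of the noise edge (Hong, Sheng and Dobriban, 2020; Landa, Zhang and Kluger, 2022). Bai, Choi and Fujikoshi (2018) study the consistency of AIC for complete data. Exact losses of spectral estimators with missing entries were studied by Keshavan and Montanari (2010) and Nadakuditi (2014), in a regime where the masking noise is negligible. Optimal truncation was determined by Gavish and Donoho (2014) for white noise, and by Donoho, Gavish and Romanov (2023) for signal directions that are uniformly distributed and independent of the noise. Here the masking noise is of leading order and is tied to the signal directions. To our knowledge, the heuristic of Ma et al. is the only earlier analysis of the training error in this regime.

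Section 2 describes the model and Section 3 expands the training error. Section 4 treats rank estimation, Section 5 treats optimal truncation, and Section 6 concludes. The proofs are in the Appendix.

**Notations.** We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$ for the spectral, Frobenius and maximum norms, $\sigma_k(\cdot)$ for the $k$th singular value, and $\circ$ for the entrywise product. "W.p.a.1" means with probability approaching one. The constant $C$ does not depend on $n$ and may change between lines.

## 2 Model and Estimation

### 2.1 The Model

Let
$$Y=\Theta+\varepsilon,\qquad \Theta=X\beta'+\Gamma,\qquad \Gamma=L\Lambda_nF',$$
where $X\in\mathbb R^{n\times q}$, $L\in\mathbb R^{n\times r}$, $F\in\mathbb R^{m\times r}$, and $q,r$ are fixed. The deterministic invertible matrices $\Lambda_n$ converge to some $\Lambda\ne0$. A singular limit allows weak factors alongside strong ones. The entry $Y_{ij}$ is observed when $\xi_{ij}=1$. We put $\Xi=(\xi_{ij})$ and $|\Omega|=\sum\xi_{ij}$.

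### 2.2 The Estimation Procedure

Let $\hat\beta_j$ be the least squares coefficient of the observed entries of column $j$ on the covariates. With $\hat\pi=|\Omega|/(nm)$, take the SVD
$$W=\hat\pi^{-1}\,\Xi\circ(Y-X\hat\beta')=\sum_l d_lu_lv_l',\qquad \hat\Theta^k=X\hat\beta'+\sum_{l\le k}d_lu_lv_l'.$$
This is the initial estimator of Ma et al. for a constant observation rate. Its training error, normalized loss and normalized singular values are
$$\mathrm{RSS}(k)=\|\Xi\circ(Y-\hat\Theta^k)\|_F^2,\qquad \mathcal L(k)=\frac\pi n\|\hat\Theta^k-\Theta\|_F^2,\qquad s_k=\sqrt{\pi/n}\,d_k .$$

## 3 Asymptotic Theory

### 3.1 Assumptions

**Assumption 1.**

(i) The families $\{(X_i,L_i)\}$, $\{F_j\}$, $\{\varepsilon_{ij}\}$ and $\{\xi_{ij}\}$ are mutually independent, and each is i.i.d. The first three have fixed sub-Gaussian laws, and $\xi_{ij}\sim\mathrm{Bernoulli}(\pi)$.

(ii) $\mathbb E\varepsilon_{ij}=0$, $\mathbb E\varepsilon_{ij}^2=\sigma^2>0$ and $\mathbb EX_iL_i'=0$. The matrices $\mathbb EX_iX_i'$, $\Sigma_L=\mathbb EL_iL_i'$ and $\Sigma_F=\mathbb EF_jF_j'$ are positive definite.

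(iii) $m/n\to c\in(0,\infty)$, $\pi\to\pi_0\in[0,1)$, and $n\pi^2\ge n^{\varrho}$ for some $\varrho>0$ and all large $n$.

Put $\mu^2=\mathbb E(L_1'\Lambda F_1)^2$ and $\tau^2=(1-\pi_0)\mu^2+\sigma^2$.

Suppose that $L_1$ and $F_1$ have compact supports $\mathcal S_1$ and $\mathcal S_2$. On their disjoint union, let $\nu$ be the law of $L_1$ plus $c$ times the law of $F_1$. Define a symmetric kernel by
$$T(x,y)=(1-\pi_0)(x'\Lambda y)^2+\sigma^2\qquad(x\in\mathcal S_1,\ y\in\mathcal S_2),$$
with $T=0$ within each side, and write $Tf=\int T(\cdot,y)f(y)\,d\nu(y)$. Set
$$p_0=1,\qquad p_{\ell+1}=\sum_{i+j=\ell}p_i\,Tp_j,\qquad \rho=\limsup_\ell\|p_\ell\|_\infty^{1/(2\ell)}. \tag{2}$$
The number $\rho$ will be the limiting norm of the normalized noise. For $z>\rho$, the continuous function $g_z=\sum_\ell p_\ell z^{-2\ell-1}$ solves the Dyson equation
$$1/g_z+Tg_z=z. \tag{3}$$
Define $\mathrm{df}(z)=z\int g_z\,d\nu$ for $z>\rho$, and $\mathrm{df}(z)=\mathrm{df}(\rho+)$ for $z\le\rho$. This function is nonincreasing.

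We call the design *balanced* if $T1$ is constant on each side. For example, this holds when $\Lambda$ is diagonal and the coordinates of $L_i$ and $F_j$ are independent random signs.

**Assumption 2.** $X_i$, $L_i$ and $F_j$ are bounded, and $\sup_{z>\rho}\|g_z\|_\infty<\infty$.

*Remark (Comments about the assumptions).* The sparsity condition in Assumption 1(iii) is that of Ma et al. Boundedness of $g_z$ is the usual regularity condition for variance profiles (Ajanki, Erdős and Krüger, 2019). It prevents the top noise vectors from localizing. It holds for balanced designs, and whenever
$$\mathbb E\|\Lambda'(L_1-x)\|^{-2}=\mathbb E\|\Lambda(F_1-y)\|^{-2}=\infty\quad\text{for all }x\in\mathcal S_1,\ y\in\mathcal S_2 . \tag{4}$$
Condition (4) covers all finitely supported laws. It also covers one or two strong factors with densities bounded below on convex supports. Gaussian factors are treated separately in Theorem 4.

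### 3.2 The Training Error

The quantity
$$\Delta=\rho^2-2\sigma^2\mathrm{df}(\rho)$$
will be the change in $\mathrm{RSS}/n$ caused by one superfluous component.

**Proposition 1.** *For all bounded factor distributions,*
$$1+c\le \mathrm{df}(z)\le(1+\sqrt c)^2,\qquad \rho^2\ge\tau^2(1+\sqrt c)^2 .$$
*Hence $\Delta\ge(1+\sqrt c)^2\{(1-\pi_0)\mu^2-\sigma^2\}$, with equality for balanced designs.*

Call an index $k$ *separated* if $k=0$, or if $s_k\ge\rho+\eta$ w.p.a.1 for some $\eta>0$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and fix $0\le j<k$.*

*(i) If $\pi_0>0$ or $k$ is separated, then*
$$\frac{\mathrm{RSS}(k)-\mathrm{RSS}(j)}n=\mathcal L(k)-\mathcal L(j)-2\sigma^2\sum_{l=j+1}^k\mathrm{df}(s_l)+o_P(s_{j+1}^2).$$
*If only $j$ is separated, this holds with "$\ge$" in place of "$=$".*

*(ii) If $s_k\to\rho$ in probability, as is the case for every $k>r$, then $\mathcal L(k)-\mathcal L(k-1)\to\rho^2$ in probability.*

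*Remark.* The expansion has the form of a covariance penalty (Efron, 2004). Unlike that identity, it holds for the realized data and concerns the loss on the whole matrix. Only $\sigma^2$ multiplies the degrees of freedom, so the training error already charges in full for fitting the masking noise.

## 4 Rank Estimation

For a fixed $\bar r>r$ and $0\le\kappa\le2$, define
$$\hat r_\kappa=\arg\min_{0\le k\le\bar r}\Big\{\log \mathrm{RSS}(k)+\kappa\,\frac{k(n+m)}{|\Omega|}\Big\}.$$
Thus $\hat r_0$ minimizes the training error and $\hat r_2$ is AIC. Let $\lambda_1\ge\dots\ge\lambda_r$ be the singular values of $\sqrt{m\pi}\,\Sigma_L^{1/2}\Lambda_n\Sigma_F^{1/2}$.

**Theorem 2.** *Let Assumptions 1 and 2 hold, with $\liminf\lambda_r>2\rho$. If $\Delta+\kappa(1+c)\sigma^2>0$, then $\hat r_\kappa=r$ w.p.a.1. If this quantity is negative and $\pi_0>0$, then $\hat r_\kappa=\bar r$ w.p.a.1. In particular:*

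*(i) $\hat r_0$ is consistent whenever $(1-\pi_0)\mu^2>\sigma^2$.*

*(ii) In a balanced design with $\pi_0>0$ and $(1-\pi_0)\mu^2<\sigma^2$, it is inconsistent.*

*(iii) AIC is consistent at every noise level.*

*Remark.* The criterion of Ma et al. needs $\sigma_r(\Gamma)$ of order $n$, least squares iterations for every candidate rank, and a penalty per factor of larger order than $(n\pi)^{-1/2}$. Theorem 2 needs only $\sigma_r(\Gamma)\ge C\sqrt{n/\pi}$, one SVD, and a penalty that is zero or of order $(n\pi)^{-1}$. In case (i) one can dispense with $\bar r$ by stopping just before the first increase of the training error.

*Remark.* Let $\theta=(1-\pi_0)\mu^2/\tau^2$ be the share of the noise that is due to masking. The explicit term in the heuristic of Ma et al. suggests that a superfluous component adds $(1-2\pi)\pi d_k^2$ to RSS. In a balanced design with $\pi_0>0$, the correct leading term is $(2\theta-1)\pi d_k^2$. So the training error can fall when $\pi<1/2$ and rise when $\pi>1/2$.

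The next result removes the condition on factor strength.

**Theorem 3.** *Let Assumptions 1 and 2 hold for a balanced design with $\theta>1/2$. Suppose that $\lambda_l^2/\tau^2\to\omega_l\in[0,\infty]$ for $l\le r$. Let $\omega^*$ be the positive root of*
$$\omega^2-(2\theta-1)(1+c)\,\omega-(4\theta-1)c=0 .$$
*If no $\omega_l$ equals $\omega^*$, then $\hat r_0=\#\{l:\omega_l>\omega^*\}$ w.p.a.1.*

*Remark.* For square matrices, $\omega^*=4\theta-1$. As $\theta\downarrow1/2$, $\omega^*$ tends to $\sqrt c$, the threshold below which a factor produces no outlying singular value (Benaych-Georges and Nadakuditi, 2012). As $\theta\uparrow1$, the equation becomes $\omega^2-(1+c)\omega-3c=0$, which defines the optimal hard threshold of Gavish and Donoho (2014).

With Gaussian factors, the largest rows and columns of the signal dominate the masking noise, and condition (1) is no longer needed.

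**Theorem 4.** *Let Assumption 1 hold with $\pi_0>0$, $\Lambda_n=I$, and centered Gaussian $L_i$ and $F_j$. Then for every $\sigma$, w.p.a.1,*
$$\mathrm{RSS}(k)-\mathrm{RSS}(r)\ge C^{-1}n\log n\qquad\text{for all }k\le\bar r,\ k\ne r .$$
*In particular, $\hat r_0$ is consistent.*

*Remark.* Theorem 4 covers the design with which Ma et al. illustrate the rising curve. Their illustration has $n=m=200$ and $\pi=0.2$, which gives $(\lambda_1^2,\lambda_2^2,\lambda_3^2)=(384,\,115.2,\,48)$. Even a flat profile with the same average variance would have $(2\rho)^2\approx191$. Two of the three factors are therefore still weak at that sample size.

## 5 Optimal Truncation

With weak factors, the true rank need not minimize the loss. Theorem 1 suggests a correction that requires no knowledge of the variance profile. Let $\hat\sigma^2=\min_{k\le\bar r}\mathrm{RSS}(k)/|\Omega|$ and
$$\widehat{\mathrm{df}}_l=|n-m|+2\sum_{j=\bar r+1}^{\min(n,m)}\frac{d_l^2}{d_l^2-d_j^2},\qquad \hat k=\arg\min_{0\le k\le\bar r}\Big\{\mathrm{RSS}(k)+2\hat\sigma^2\sum_{l\le k}\widehat{\mathrm{df}}_l\Big\}.$$
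The form of $\widehat{\mathrm{df}}_l$ comes from the complete-data divergence formula of Candès, Sing-Long and Trzasko (2013).

**Theorem 5.** *Under Assumptions 1 and 2, for all factor strengths and noise levels,*
$$\mathcal L(\hat k)=\min_{k\le\bar r}\mathcal L(k)+o_P(1).$$

## 6 Conclusion

Filling in zeros puts an implicit penalty into the training error of the spectral estimator. Under (1) that penalty is enough to select the rank, and in general an explicit correction selects the best truncation.

Some cases remain open. For $\pi\to0$ we prove that (1) is sufficient, but we prove its sharpness only for $\pi_0>0$. Bounded factors that violate Assumption 2 are not covered. Neither are the covariate-dependent observation rates and heteroskedastic errors allowed by Ma et al.

## Appendix

### A Properties of $g_z$

Write $g=g_z$ and $w=w_z=-\partial_zg_z>0$. Let $\int_1$ and $\int_2$ denote $\nu$-integrals over the two sides. Differentiating (3) gives
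$$w=g^2(1+Tw). \tag{5}$$
In particular $g^2Tw\le w$. The Cauchy–Schwarz inequality with weights $w(y)/w(x)$ then gives, for continuous $f\ge0$,
$$\int_1 fg\,T(fg)\le\Big(\int_1f^2\int_2f^2\Big)^{1/2}. \tag{6}$$
This stability bound, and its use below to bound $g$, follow Ajanki, Erdős and Krüger (2019).

**Proof of Proposition 1.** Since $zg=1+gTg$, we have $\mathrm{df}(z)=1+c+2\int_1gTg$. Now (6) with $f=1$ gives the bounds on $\mathrm{df}$.

Let $(x,y)$ have density $T/\tau^2$ with respect to the law of $(L_1,F_1)$. The marginal densities are $T1(x)/(c\tau^2)$ and $T1(y)/\tau^2$. Nonnegativity of relative entropy gives
$$\mathbb E\log T1(x)\ge\log(c\tau^2),\qquad \mathbb E\log T1(y)\ge\log\tau^2 .$$
Put $\gamma_1=\exp\mathbb E\log g(x)$ and $\gamma_2=\exp\mathbb E\log g(y)$. As $Tg(x)=T1(x)\,\mathbb E[g(y)\mid x]$, Jensen's inequality gives $\exp\mathbb E\log Tg(x)\ge c\tau^2\gamma_2$. Likewise $\exp\mathbb E\log Tg(y)\ge\tau^2\gamma_1$. The geometric mean is superadditive, so (3) implies
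$$z^2\ge(\gamma_1^{-1}+c\tau^2\gamma_2)(\gamma_2^{-1}+\tau^2\gamma_1)\ge\tau^2(1+\sqrt c)^2 .$$
Let $z\downarrow\rho$.

In a balanced design the $p_\ell$ are those of the constant kernel $\tau^2$, namely the Marchenko–Pastur moments. Hence $\rho=\tau(1+\sqrt c)$, and $g$ takes constant values $g_1,g_2$ on the two sides. With $\omega=\omega(z)=1/(\tau^2g_1g_2)$, equation (3) gives
$$z^2=\tau^2(\omega+1)(\omega+c)/\omega,\qquad \mathrm{df}(z)=1+c+2c/\omega . \tag{7}$$
Thus $\omega(z)$ increases from $\sqrt c$ to $\infty$, $\mathrm{df}(\rho)=(1+\sqrt c)^2$, and $g$ is bounded. ∎

**Sufficiency of (4).** Taking $f=g$ in (6) and using $T\ge\sigma^2$ gives $\int_1g^2\int_2g^2\le\sigma^{-4}$. Since $g\ge1/z$, both integrals stay bounded as $z\downarrow\rho$. On $\mathcal S_1$, the functions $1/g_z=z-Tg_z$ are uniformly Lipschitz in $\Lambda'x$. They decrease to a Lipschitz limit whose reciprocal is square integrable. By (4) this limit has no zero, so it is bounded below. The same argument applies on $\mathcal S_2$. ∎

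### B Auxiliary Results

#### B.1 Notations and reductions

We condition on the sequences $(X_i,L_i)$ and $(F_j)$. Almost surely their empirical laws and moments converge, and $\|X'L\|\le C\sqrt{n\log n}$.

We may assume that $|\varepsilon_{ij}|\le2\log n$. To arrange this, truncate each entry at $\log n$, and cancel the superpolynomially small mean by a shift on an independent event of probability $n^{-3}$. W.p.a.1 no entry changes, and the variance becomes $\sigma^2+o(1)$.

Let $P$ be the projection onto $\operatorname{col}(X)$, let $Q=I-P$, and let $Z=\Xi-\pi\mathbf 1\mathbf 1'$. Define
$$M=\frac{Z\circ\Gamma}{\sqrt{n\pi}},\quad N=\frac{\Xi\circ\varepsilon}{\sqrt{n\pi}},\quad E=M+N,\quad A=\sqrt{\frac\pi n}\,Q\Gamma,\quad \zeta=\frac{\log n}{\sqrt{n\pi}} .$$
Then $\zeta=o(\sqrt\pi)$ and $\sigma_l(A)=(1+o(1))\lambda_l$. Let $U_A,V_A$ hold the $r$ left and right singular vectors of $A$.

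For an $n\times m$ matrix $K$, the script letter denotes the dilation $\mathcal K=\begin{pmatrix}0&K\\K'&0\end{pmatrix}$. A function on $\mathcal S_1\sqcup\mathcal S_2$ is identified with the diagonal matrix of its values at $L_1,\dots,L_n,F_1,\dots,F_m$.

We use the following published bound. Let $K$ have independent centered entries bounded by $b$, with row and column sums of variances at most $\varsigma^2$. For any positive numbers $\phi_i$, put
$$S=\lambda_{\max}\Big(\mathcal K-\operatorname{diag}\big(\phi_i^{-1}+\textstyle\sum_j\phi_j\mathbb E\mathcal K_{ij}^2\big)\Big).$$
Then
$$\begin{gathered}\mathbb ES\le C\{(b\varsigma)^{1/2}\log^{3/4}n+b^{1/3}\varsigma^{2/3}\log^{2/3}n+b\log n\},\\ \mathbb P(S>\mathbb ES+t)\le Ce^{-t^2/(Cb^2)} .\end{gathered} \tag{8}$$
The first line is the sharp concentration theorem of Brailovskaya and van Handel (2024, Section 2.3.2). There the top of the spectrum of the free model is nonpositive, by the variational formula of Lehner (1999) evaluated at $\operatorname{diag}(\phi_i)$. The second line is the inequality of Talagrand (1995) for convex Lipschitz functions.

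Taking $\phi_i=1/\varsigma$ gives $\|K\|\le2\varsigma+o_P(1)$ whenever $b\le n^{-1/5}$ and $\varsigma\le\log n$. In particular, $\|N\|\le C$ and $\|Z\|\le C\sqrt{n\pi}$ w.p.a.1.

Assumption 2 is in force except in Appendix E. By Bernstein's inequality, w.p.a.1 and for all $j$,
$$\textstyle\sum_i\xi_{ij}X_iX_i'\succeq n\pi I/C,\qquad \|\sum_i\xi_{ij}X_i(\Gamma_{ij}+\varepsilon_{ij})\|\le C\sqrt{n\pi}\log n .$$
Hence $\|\hat\beta-\beta\|_\infty=O_P(\zeta)$. The matrix $Z\circ(X(\hat\beta-\beta)')$ is a sum of $q$ diagonal rescalings of $Z$, so its norm is $O_P(\zeta\sqrt{n\pi})$. Also $\hat\pi/\pi-1=O_P(1/(n\sqrt\pi))$. Therefore, in spectral norm,
$$\tilde W:=\sqrt{\pi/n}\,W=\sqrt{\pi/n}\,\{\Gamma-X(\hat\beta-\beta)'\}+E+O_P(\zeta).$$
Let $\tilde W_k$ be its rank-$k$ truncation and let $B_k=\sqrt{\pi/n}(\hat\Theta^k-\Theta)$. The normal equations say that $P\tilde W=0$. Applying $Q$ and $P$ to the last display gives
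$$\tilde W=A+QE+O_P(\zeta),\qquad B_k=\tilde W_k-A+PE+O_P(\zeta). \tag{9}$$
Expanding squares and using $Pu_k=0$,
$$\mathrm{RSS}(k)=\|\Xi\circ\varepsilon\|_F^2+n\{\pi^{-1}\|\Xi\circ B_k\|_F^2-2\langle N,B_k\rangle\}, \tag{10}$$
$$\mathcal L(k)-\mathcal L(k-1)=s_k^2-2s_ku_k'Av_k=-s_k^2+2s_ku_k'Ev_k+o_P(s_k). \tag{11}$$

The space $\mathcal V=\operatorname{col}(X,L)\oplus\operatorname{col}(F)\subset\mathbb R^{n+m}$ has fixed dimension. Its elements satisfy $\|a\|_\infty\le C\|a\|/\sqrt n$.

#### B.2 The noise matrix

Call $K$ *admissible* if its entries are independent, centered and bounded by $C\zeta$, and $n\mathbb EK_{ij}^2=T_K(L_i,F_j)+o(1)$ uniformly for a continuous kernel $T_K$. The matrix $E$ is admissible with kernel $T$. Write $G_z=(z-\mathcal E)^{-1}$.

**Lemma 1.** *The following hold uniformly over unit vectors $a\in\mathcal V$.*

*(i) Let $K$ be admissible, $\phi>0$ continuous, $\eta>0$, and $D=1/\phi+T_K\phi+\eta$. Then $D-\mathcal K\succeq\eta I/2$ w.p.a.1, and $a'(D-\mathcal K)^{-1}a\le a'\phi a+o_P(1)$.*

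*(ii) $\sigma_k(E)\to\rho$ in probability for each fixed $k$, and $a'\mathcal Ea=o_P(1)$.*

*(iii) For $z>\rho$, we have $a'G_za=a'g_za+o_P(1)$, $\|G_za\|^2=a'w_za+o_P(1)$, and $(z/n)\operatorname{tr}G_z=\mathrm{df}(z)+o_P(1)$.*

*(iv) $\inf w_z\to\infty$ as $z\downarrow\rho$.*

*Proof.* Let $p^K_\ell$ be given by (2) for the kernel $T_K$, and set it to zero at half-integers. For deterministic $a,b$ with entries $O(n^{-1/2})$, the moment method gives
$$a'\mathcal K^kb=a'p^K_{k/2}b+o_P(1),\qquad n^{-1}\operatorname{tr}\mathcal K^k=\int p_{k/2}^K\,d\nu+o_P(1). \tag{12}$$
Indeed, a walk contributes to the mean only if it uses each of its edges at least twice. Walks with $e$ distinct edges and $f\le e+1$ vertices contribute $O(n^{f-1-e}\zeta^{k-2e})$. Only trees traversed exactly twice survive, and splitting at the first return gives (2). The variance involves pairs of walks that share an edge, and these contribute $O(n^{f-2-e})=O(1/n)$. Applying (12) to a basis of $\mathcal V$ gives uniformity.

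(i) The first claim follows from (8). Since a dilation has symmetric spectrum, the norm of $D^{-1/2}\mathcal KD^{-1/2}$ is bounded away from one. This matrix is the dilation of an admissible matrix with kernel $\tilde T(x,y)=T_K(x,y)/(D(x)D(y))$. Let $\tilde p_\ell$ be its moments. The Neumann series and (12) give
$$a'(D-\mathcal K)^{-1}a=a'D^{-1}\textstyle\sum_{\ell\le\ell_0}\tilde p_\ell\,a+o_P(1),$$
up to an error exponentially small in $\ell_0$. The partial sums $f_\ell=\sum_{i\le\ell}\tilde p_i$ satisfy $f_{\ell+1}\le1+f_\ell\tilde Tf_\ell$. The function $f=D\phi$ satisfies $1+f\tilde Tf\le f$. By induction $f_\ell\le D\phi$, which proves (i).

(ii) Part (i) with $\phi=g_z$ gives $\|E\|\le\rho+o_P(1)$. If $0<\rho'<\rho$, then $p_\ell>\rho'^{2\ell}$ on a nonempty open set for some $\ell\ge1$. A positive fraction of the indices fall in this set. Split them into $2k$ groups of comparable size and apply (12) to the normalized indicators. By the min–max principle, $\mathcal E^{2\ell}$ has $2k$ eigenvalues above $\rho'^{2\ell}-o_P(1)$. The last claim is (12) with exponent one.

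(iii) Expand $G_z$ and $G_z^2$ in powers of $\mathcal E/z$, and use (ii) and (12).

(iv) If $\int w_z\,d\nu\to\infty$, apply (5) twice, with $T\ge\sigma^2$ across sides and $g\ge1/z$. Otherwise, (5) and Assumption 2 show that $w_z$ is uniformly bounded. Then $\phi=g_z+tw_z$ satisfies $1/\phi+T\phi\le z-t+Ct^2$. This is less than $\rho$ for small $t>0$ and $z$ near $\rho$, so (i) contradicts (ii). ∎

#### B.3 The singular vectors

By (9), Lemma 1(ii) and Weyl's inequalities, $s_k\ge\rho-o_P(1)$ for each fixed $k$, and $s_k\to\rho$ for $k>r$. The sum of the $k$ largest singular values of $A+QE$ is convex and Lipschitz in $E$, so it concentrates by Talagrand's inequality. Passing to subsequences, we may therefore assume that $s_k\to\bar s_k\in[\rho,\infty]$ in probability. An index $k\ge1$ is then separated exactly when $\bar s_k>\rho$.

Fix $k$, drop the subscript, and put $\psi=(u',v')'$. By (9),
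$$(s-\mathcal E)\psi=a+O_P(\zeta),\qquad a=\begin{pmatrix}Av-PEv\\A'u\end{pmatrix}\in\mathcal V,\qquad \|a\|=O_P(s). \tag{13}$$

**Lemma 2.** *If $\bar s<\infty$, then $s\,u'Nv\to\sigma^2\mathrm{df}(\bar s)$ in probability. In a balanced design, also $s\,u'Ev\to\tau^2\mathrm{df}(\bar s)$. If $\bar s=\rho$, then $a=o_P(1)$.*

*Proof.* Let $z=\bar s+\eta$ with $0<\eta<1$. By (13),
$$\psi=G_za+\eta G_z\psi+o_P(1),\qquad \|G_z\|\le1/\eta+o_P(1).$$
The concave function $\Phi(y)=2a'y-y'(z-\mathcal E)y$ has maximum $a'G_za$, attained at $G_za$. Hence
$$\Phi(\psi)=a'G_za-\eta^2\psi'G_z\psi+o_P(1)\ge a'g_za-2\eta-o_P(1).$$

Now perturb the measurement noise. The matrix $K=E+tN$ is admissible, with kernel $T+(2t+t^2)\sigma^2$ across sides. Apply Lemma 1(i) with $\phi=g_z$. Then $D=z+\eta+(2t+t^2)\sigma^2H$, where $H$ equals $\int_2g_z$ on $\mathcal S_1$ and $\int_1g_z$ on $\mathcal S_2$. Because $\|u\|=\|v\|=1$, we have $\psi'H\psi=\mathrm{df}(z)/z$. Thus
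$$\begin{aligned}a'g_za+o_P(1)&\ge2a'\psi-\psi'(D-\mathcal K)\psi\\&=\Phi(\psi)-2\eta-(2t+t^2)\sigma^2\mathrm{df}(z)/z+2t\,u'Nv .\end{aligned}$$
Combining the two inequalities with $t=\pm\sqrt\eta$ gives
$$|u'Nv-\sigma^2\mathrm{df}(z)/z|\le C\sqrt\eta+o_P(1).$$
Let $\eta\downarrow0$. In a balanced design, repeat the argument with $K=(1+t)E$, using $Tg_z=\tau^2H$.

Finally, $\|G_za\|\le2\sqrt2+o_P(1)$, so Lemma 1(iii) gives $\|a\|^2\inf w_z\le8+o_P(1)$. If $\bar s=\rho$, let $\eta\downarrow0$ and use Lemma 1(iv). ∎

Let $h=\lceil\log^2n/\pi\rceil$. For a vector $y$, let $[y]$ be the largest Euclidean norm of $h$ of its coordinates. For a matrix $B$, let $[B]$ be the largest Frobenius norm of $h$ of its rows or $h$ of its columns.

**Lemma 3.** *We have $[\psi]+[\mathcal E\psi]=o_P(1)$. If $\bar s>\rho$, this improves to $o_P(\sqrt\pi)$. The improved bound also holds for all unit vectors in $\mathcal V$.*

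*Proof.* **Step 1: $\bar s=\rho$.** Lemma 2 and (13) give $\mathcal E\psi=\rho\psi+o_P(1)$. Let $t=1/(2\sup_z\|g_z\|_\infty)$ and $z=\rho+\eta$. For a set $J$ of $h$ indices, apply (8) with $\phi=(1/g_z-t\mathbf 1_J)^{-1}\le2g_z$. Since $h=o(n)$, the diagonal matrix in (8) is $z-t\mathbf 1_J+o(1)$, uniformly in $J$. Hence
$$\mathcal E+t\mathbf 1_J\preceq(z+\eta)I$$
except with probability $C\exp\{-\eta^2/(C\zeta^2)\}$. Assumption 1(iii) gives $h\log n=o(\zeta^{-2})$, so this holds for all $J$ at once. Therefore $t[\psi]^2\le4\eta+o_P(1)$, and $\eta$ is arbitrary.

**Step 2: $\bar s>\rho+\eta$ for some $\eta>0$.** We use a leave-one-out argument of the kind in Abbe, Fan, Wang and Zhong (2020). Fix a unit vector $b\in\mathcal V$ and $0\le t\le1/(\rho+\eta)$. Let $e^i$ be column $i$ of $\mathcal E$, and let $\mathcal E^{(i)}$ be $\mathcal E$ with row and column $i$ set to zero. Put
$$y=(I-t\mathcal E)^{-1}b,\qquad y^{(i)}=(I-t\mathcal E^{(i)})^{-1}b,\qquad \alpha=n^{-1/2}+\max_i|\langle e^i,y^{(i)}\rangle|.$$
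Work on the event $\|\mathcal E\|\le\rho+\eta/2$, where all these inverses have bounded norm. Since $y_i^{(i)}=b_i$, the resolvent identity gives $\|y-y^{(i)}\|\le C\alpha$. Hence $\|\mathcal Ey\|_\infty\le C\alpha$. From $y=b+t\mathcal Ey$ we get $\|y\|_\infty+\|y^{(i)}\|_\infty\le C\alpha$.

The column $e^i$ is independent of $y^{(i)}$. By Bernstein's inequality, outside a further event of probability $n^{-3}$,
$$\alpha\le C\sqrt{\log n/n}+C\alpha\,\zeta\log n .$$
So $\|y\|_\infty+\|\mathcal Ey\|_\infty\le C\sqrt{\log n/n}$. The vector $y$ is linear in $b$ and Lipschitz in $t$, so a grid of $n$ values makes this bound uniform in both. Since $h\log n/n=o(\pi)$, we obtain $[y]+[\mathcal Ey]=o_P(\sqrt\pi)$.

The case $t=0$ covers $\mathcal V$. For $\psi$, note that (13) gives $\psi=(I-\mathcal E/s)^{-1}(a/s)+O_P(\zeta)$. ∎

#### B.4 The mask

**Lemma 4.** *W.p.a.1, uniformly over matrices $B$ of bounded rank,*
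$$(1-o(1))\|B\|_F-2[B]\le\pi^{-1/2}\|\Xi\circ B\|_F\le(1+o(1))\|B\|_F+2\pi^{-1/2}[B].$$

*Proof.* W.p.a.1, for all $0<t\le h$ and all vectors $x,y$ with $\ell_1$ norms at most $1$ and entries at most $1/t$ in absolute value,
$$|x'Zy|\le C\{\sqrt{\pi\log n/t}+\log n/t\}. \tag{14}$$
For integer $t$, the extreme points are signed indicators of $t$-sets divided by $t$, so (14) follows from Bernstein's inequality and a union bound. Other $t\ge1$ follow by rounding, and $t<1$ is trivial.

Let $\|B\|_F=1$. Form $B^0$ by zeroing the $h$ largest rows and the $h$ largest columns, so that $\|B-B^0\|_F\le2[B]$. In the SVD $B^0=\sum_i\gamma_ix_iy_i'$, the vectors $\gamma_ix_i$ and $\gamma_iy_i$ have entries at most $h^{-1/2}$. Moreover,
$$\|\Xi\circ B^0\|_F^2-\pi\|B^0\|_F^2=\sum_{i,j}\gamma_i\gamma_j\,(x_i\circ x_j)'Z(y_i\circ y_j). \tag{15}$$
By (14) with $t=h\gamma_i\gamma_j$, each term is $O(\sqrt{\pi\log n/h}+\log n/h)=o(\pi)$. The lower bound now follows from $\|\Xi\circ B\|_F\ge\|\Xi\circ B^0\|_F$, and the upper bound from the triangle inequality. ∎

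### C Proof of Theorem 1

Let $U$ and $V$ hold the first $k$ singular vectors of $W$. By (9), $\|B_k\|=O_P(s_{k+1})$. Writing $\tilde W_k$ as $\tilde WVV'$ and as $UU'\tilde W$ gives
$$\begin{aligned}B_k&=EVV'+(PE-A)(I-VV')+O_P(\zeta)\\&=(UU'+P)E-(I-UU')A+O_P(\zeta).\end{aligned}$$
All terms have bounded rank, and the two middle terms have norm $O_P(s_{k+1})$.

In the first line, the middle term has its columns in $\operatorname{col}(X,L)$, and Lemma 3 controls the rows of $EVV'$. In the second line, the middle term has its rows in $\operatorname{col}(F)$, and Lemma 3 controls the columns of $(UU'+P)E$. So $[B_k]=o_P(\sqrt\pi\,s_{k+1})$ if $k$ is separated, and $[B_k]=o_P(1)$ otherwise. By Lemma 4,
$$\pi^{-1}\|\Xi\circ B_k\|_F^2\ge\mathcal L(k)+o_P(s_{k+1}^2), \tag{16}$$
with equality if $k$ is separated or $\pi_0>0$.

Also $\langle N,B_k-B_j\rangle=\sum_{l=j+1}^ks_lu_l'Nv_l$. Each summand equals $\sigma^2\mathrm{df}(s_l)+o_P(s_l^2)$. This follows from Lemma 2 if $\bar s_l<\infty$, and from $\|N\|=O_P(1)$ otherwise. Substituting in (10) proves (i).

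If $\bar s_k=\rho$, then $A'u_k=o_P(1)$ by Lemma 2, and (11) proves (ii). ∎

### D Proofs of Theorems 2 and 3

**Proof of Theorem 2.** By (9) and Lemma 1(ii),
$$s_r\ge\sigma_r(U_A'\tilde WV_A)\ge\sigma_r(A)-o_P(1).$$
So every $l\le r$ is separated, and $s_l$ exceeds $2\rho$ by a fixed amount w.p.a.1. Theorem 1, (11) and Proposition 1 give, for some $\eta>0$ and w.p.a.1,
$$\frac{\mathrm{RSS}(l)-\mathrm{RSS}(l-1)}n\le-s_l^2+2\rho s_l-2\sigma^2(1+c)+o_P(s_l^2)\le-2\sigma^2(1+c)-\eta .$$
For $k>r$, Theorem 1 gives
$$\{\mathrm{RSS}(k)-\mathrm{RSS}(r)\}/n\ge(k-r)\Delta+o_P(1),$$
with equality if $\pi_0>0$.

By (10) and the equality case of (16), $\mathrm{RSS}(r)=\sigma^2|\Omega|(1+o_P(1))$. The criterion therefore prefers $r$ to $k$ exactly when
$$\{\mathrm{RSS}(k)-\mathrm{RSS}(r)\}/n+(k-r)\kappa(1+c)\sigma^2+o_P(1)>0 .$$
This holds w.p.a.1 for $k<r$, since $\kappa\le2$. It holds for $k>r$ if $\Delta+\kappa(1+c)\sigma^2>0$. If that quantity is negative and $\pi_0>0$, the same expansion shows that every step beyond $r$ lowers the criterion.

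Claims (i) and (ii) follow from Proposition 1. For (iii), it gives
$$\Delta+2(1+c)\sigma^2\ge(1+\sqrt c)^2(1-\pi_0)\mu^2+(1-\sqrt c)^2\sigma^2>0 .\qquad ∎$$

**Proof of Theorem 3.** We first locate the outliers, adapting Benaych-Georges and Nadakuditi (2012). Embed $X$ in $\mathbb R^{(n+m)\times q}$ by adding zero rows. The nonzero singular values of $A+QE$ are the positive eigenvalues of $\mathcal A+\mathcal E$ compressed to $\operatorname{col}(X)^\perp$. For $z>\rho$, the inverse of the compression of $z-\mathcal E$ is
$$\tilde G=G_z-G_zX(X'G_zX)^{-1}X'G_z .$$
Put $O=\operatorname{diag}(U_A,V_A)$. By the law of inertia, the number of singular values above $z$ is the number of positive eigenvalues of $O'\mathcal AO-(O'\tilde GO)^{-1}$. Since $g_z$ is constant on each side and $X'U_A=0$, Lemma 1(iii) gives $O'\tilde GO\to\operatorname{diag}(g_1I,g_2I)$. The count is thus $\#\{l:\omega_l>\omega(z)\}$ w.p.a.1, whenever no $\omega_l$ equals $\omega(z)$.

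Consequently $\omega(\bar s_l)=\omega_l$ for $l\le j:=\#\{l:\omega_l>\sqrt c\}$, and $\bar s_l=\rho$ for $l>j$. For $l\le j$ with $\omega_l<\infty$, Theorem 1, Lemma 2, (11) and (7) give
$$\begin{aligned}\frac{\mathrm{RSS}(l)-\mathrm{RSS}(l-1)}n&\to-\bar s_l^2+2(\tau^2-\sigma^2)\mathrm{df}(\bar s_l)\\&=-\frac{\tau^2}{\omega_l}\{\omega_l^2-(2\theta-1)(1+c)\omega_l-(4\theta-1)c\}.\end{aligned}$$
The limit is negative for $\omega_l>\omega^*$ and positive for $\omega_l<\omega^*$. If $\omega_l=\infty$, the increment tends to $-\infty$.

For $k>j$, Theorem 1 gives $\{\mathrm{RSS}(k)-\mathrm{RSS}(j)\}/n\ge(k-j)\Delta+o_P(1)$. Finally, $\theta>1/2$ implies both $\Delta>0$ and $\omega^*>\sqrt c$. ∎

### E Proof of Theorem 4

Let $t_n=\sqrt{\log n}$. Almost surely all $\|X_i\|$, $\|L_i\|$ and $\|F_j\|$ are at most $Ct_n$. Hence (9) and (10) hold with $\zeta$ replaced by $n^{-1/2}\log^Cn$. The bounds below hold w.p.a.1.

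**Step 1: the noise.** By (8), $\|E\|\le Ct_n$. For any fixed $l$, choose $l$ rows with $\|L_i\|\ge t_n/C$. By Chebyshev's inequality, the Gram matrix of these rows of $E$ has diagonal at least $t_n^2/C$ and off-diagonal entries $o_P(1)$. So $\sigma_l(E)\ge t_n/C$.

Next, for each $\eta>0$ there is $\delta>0$ such that
$$\|E_{I\times J}\|\le\eta t_n\qquad\text{whenever }|I|,|J|\le\delta n . \tag{17}$$
To see this, call an index heavy if its factor has norm above a constant $H$. By (8), the heavy-by-heavy block of $M$ has norm at most $\eta t_n/3$ when $H$ is large. The other three blocks of $M_{I\times J}$ are sums of $r$ diagonal rescalings of submatrices of $Z_{I\times J}$. Their norms are at most $CHt_n\|Z_{I\times J}\|/\sqrt n$. A net argument and a union bound give $\max_{I,J}\|Z_{I\times J}\|\le C\sqrt{n\delta\log(e/\delta)}$. Since $\|N\|\le C$, (17) follows.

**Step 2: the fit at rank $r$.** Let $K=\tilde W-A$. Since $\sigma_r(A)\ge\sqrt n/C$, the first-order expansion of the truncated SVD gives
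$$\tilde W_r-A=K-(I-U_AU_A')K(I-V_AV_A')+O(\|K\|^2/\sigma_r(A)).$$
The conditional second moments of $\|U_A'E\|_F$, $\|EV_A\|_F$ and $\|PE\|_F$ are bounded, because the empirical fourth moments of the factors and covariates are bounded. So $\|B_r\|_F=O_P(1)$.

By (9), all rows and columns of $\tilde W$ and $A$ have norm at most $Ct_n$. The same holds for every $\tilde W_k$, whose rows and columns are projections of those of $\tilde W$. We also use a consequence of (15). If $B$ has bounded rank, row norms at most $\alpha_1$ and column norms at most $\alpha_2$, then
$$\big|\,\|\Xi\circ B\|_F^2-\pi\|B\|_F^2\,\big|\le C\|Z\|\alpha_1\alpha_2\le C\sqrt n\,\alpha_1\alpha_2 . \tag{18}$$

**Step 3: $k<r$.** Here $\|B_k\|_F$ is of exact order $\sqrt n$. By (18), $\|\Xi\circ B_k\|_F^2\ge n/C$. Then (10) gives $\mathrm{RSS}(k)-\mathrm{RSS}(r)\ge n^2/C$.

**Step 4: $k>r$.** Put $D=\tilde W_k-\tilde W_r$. For $r<l\le k$, Step 1 and Weyl's inequalities give $t_n/C\le s_l\le Ct_n$. Also
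$$|u_l'Av_l|\le\|A'u_l\|\,\|Av_l\|/\sigma_r(A)=o_P(1).$$
Hence $\|D\|_F\le Ct_n$ and $\langle E,D\rangle\ge t_n^2/C$. We claim that $\|\Xi\circ D\|_F\ge t_n/C$.

Let $I$ and $J$ index the $\lfloor\delta n\rfloor$ largest rows and columns of $D$. By (17), we can fix $\delta$ so that the block $I\times J$ contributes at most half of $\langle E,D\rangle$. The rest of $D$ has rank at most $2k$, so its Frobenius norm is at least $t_n/C$. Zeroing either the rows $I$ or the columns $J$ therefore leaves a matrix $D^0$ with $\|D^0\|_F\ge t_n/C$. By symmetry, suppose the rows were zeroed. The rows of $D^0$ then have norm at most $Ct_n/\sqrt{\delta n}$.

If all columns of $D$ have norm at most $\eta't_n$, for a small enough constant $\eta'$, then (18) applied to $D^0$ proves the claim. Otherwise some column has $\|D_{\cdot j}\|>\eta't_n$. This column is an orthogonal projection of $\tilde W_{\cdot j}$, which vanishes at the missing entries. Therefore
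$$\eta'^2t_n^2<\|D_{\cdot j}\|^2=\langle\tilde W_{\cdot j},D_{\cdot j}\rangle\le Ct_n\|\Xi\circ D\|_F ,$$
which again proves the claim.

Since $B_k=B_r+D$, equation (10) gives $\{\mathrm{RSS}(k)-\mathrm{RSS}(r)\}/n\ge t_n^2/C-O_P(t_n)$. ∎

### F Proof of Theorem 5

Let $j_0$ count the indices with $\bar s_l=\infty$, and let $j\le r$ count those with $\bar s_l>\rho$. For $k<j_0$, (11) and Theorem 1 show that $\mathcal L(k)-\mathcal L(j)$ and $\{\mathrm{RSS}(k)-\mathrm{RSS}(j)\}/n$ both tend to infinity. For $k\ge j_0$, (10) gives $\mathrm{RSS}(k)\ge\|\Xi\circ\varepsilon\|_F^2-O_P(n)$. The equality case of (16) gives the matching upper bound at $k=j$. Hence $\hat\sigma^2\to\sigma^2$ in probability.

By (9), interlacing and Lemma 1(iii), for every $z>\rho$,
$$\frac1n\Big\{|n-m|+2\sum_{i>\bar r}\frac{z^2}{z^2-s_i^2}\Big\}\to\mathrm{df}(z)\quad\text{in probability}.$$
The left side decreases in $z$ on $(s_{\bar r+1},\infty)$. It follows that $\widehat{\mathrm{df}}_l/n=\mathrm{df}(s_l)+o_P(1)$ for $l\le j$, and that $\widehat{\mathrm{df}}_l/n\ge\mathrm{df}(\rho)-o_P(1)$ for $j<l\le\bar r$.

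Let $R(k)$ be the criterion defining $\hat k$, divided by $n$. Theorem 1 gives
$$R(k)-R(j)=\mathcal L(k)-\mathcal L(j)+o_P(1)\qquad(j_0\le k\le j).$$
For $k>j$, both differences are at least $(k-j)\rho^2-o_P(1)$. So w.p.a.1 the minimizers of $R$ and $\mathcal L$ lie in $[j_0,j]$, and the last display proves the theorem. ∎
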